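# A Short Saddle-Point Proof of the Maximin Order Quantity under Censored Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *Data-Driven Distributionally Robust Newsvendor Models with Censored Demand*. That theorem gives the maximin order quantity in closed form when demand is censored at one level and the first two sales moments lie in jointly consistent intervals. Our proof exhibits one two-point sales distribution that forms a saddle point with the claimed order. Its three regimes come from moving one number to the nearest point of an interval. The proof uses the Cauchy–Schwarz inequality once and needs no duality, no first-order condition and no formula for the worst-case profit function. The argument also decides when the optimal order is unique. It extends to the model with an interval for the censoring probability, provided that model's ambiguity set is nonempty.

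**Keywords:** newsvendor, censored demand, Scarf's rule, saddle point.

## 1 Introduction

Scarf (1958) found the order that maximizes a newsvendor's worst-case expected profit when only the mean and variance of demand are known. The paper named in the abstract, which we call the *source paper*, treats a firm that sees only sales capped at a level $k$ and knows only intervals for the first two sales moments. Its main result (Theorem 1 there) says that, under two consistency conditions on the intervals, one should order nothing, a Scarf-type quantity, or $k$, and it says when each choice applies.

The original proof dualizes the inner problem and examines three positions of a parabola beneath the profit function. It optimizes the dual variables and the order in each position, and then compares the resulting profits. We avoid these calculations by choosing the adversary's distribution first. Against a two-point distribution the profit has at most three linear pieces, so a best order can be read off from the signs of their slopes.

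### 1.1 Contributions

1. **A Short Proof.** We prove the source paper's Theorem 1 under its own hypotheses, including ties and the zero-variance case. The proof is self-contained.

2. **Worst Case and Uniqueness.** When the largest admissible variance is positive, the same argument gives a worst-case distribution, the optimal value, and an exact condition for uniqueness.

3. **The Censoring Probability.** A change of parameters gives the source paper's second closed form (Theorem 3 there) whenever the ambiguity set is nonempty.

We do not treat the semidefinite program for several censoring levels. The next two subsections record what we take from earlier work.

#### 1.1.1 Ordering from Censored Data.

The model, both order formulas, and the reduction from demand to sales are due to the source paper. That paper also identifies two-point worst cases, by differentiating over a family of such distributions, and it splits off the atom at $k$ when constructing feasible distributions. We use both ideas. Hssaine & Sinclair (2024) and Kumar & Mouchtaki (2026) study censored data under regret criteria, which lead to different problems.

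#### 1.1.2 Proofs of Scarf's Rule.

The closest work is Gallego & Moon (1993), whose proof of Scarf's rule is the simplest we know. They bound the expected shortage by Cauchy–Schwarz, attain the bound by a two-point distribution depending on the order, differentiate the bound, and then account for nonnegativity of demand. The inequality in Step 2 of our proof is theirs.

Their argument treats neither a cap nor moment intervals. For bounded support, the sharp shortage bound is a three-piece function known from actuarial mathematics (De Vylder & Goovaerts, 1982; Jansen et al., 1986). The simplest route to the theorem that we can assemble from this literature is the following.

| Task | Classical route | Our proof |
|---|---|---|
| Inner problem | Prove a three-piece bound and its sharpness for every order | One inequality, at one order |
| Moment intervals | Optimize that bound over the moments | Covered by the same inequality |
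| Outer problem | Differentiate, solve, and check the pieces | Read the sign of one slope |

The two-point distributions we use are classical. Li & Prokhorov (2024) index them by a tail probability, essentially as we do, and Das et al. (2019) review their role in Scarf's model. Saddle points are also a standard tool in minimax stochastic programming (Shapiro & Kleywegt, 2002). Our contribution is the way these pieces are combined: clipping one parameter produces the saddle point in all three regimes, so the worst-case profit function is never computed.

## 2 Background and Baseline Model

A unit costs $c$ and sells for $r$, where $0<c<r$. Ordering $q$ against a random demand $d\ge0$ earns
$$\pi(q,d)=r\,\mathbb E\min(d,q)-cq .$$
As a function of $q$, this is concave, with right slope $r\,\mathbb P(d>q)-c$. Put
$$\tau=\sqrt{\frac{r-c}{c}},\qquad\text{so that}\qquad \frac cr=\frac1{1+\tau^2}.$$
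For demand with mean $\mu$ and standard deviation $\sigma$, Scarf's rule orders $\mu+\frac\sigma2(\tau-1/\tau)$ if $\mu\tau\ge\sigma$, and nothing otherwise. Our proofs do not use this result.

## 3 The Maximin Model with Censored Demand

Fix $k>0$ and let $s=\min(d,k)$ be the sales. For $q\in[0,k]$ we have $\pi(q,d)=\pi(q,s)$. Every random variable with values in $[0,k]$ is the sales variable of some demand, namely itself. We therefore work with sales throughout.

### 3.1 Intervals for Two Moments

Call a random variable $s$ with values in $[0,k]$ *admissible* if
$$\mathbb Es\in[\underline m_1,\overline m_1],\qquad \mathbb Es^2\in[\underline m_2,\overline m_2].$$
The problem is
$$\max_{q\in[0,k]}W(q),\qquad W(q)=\inf_{s\text{ admissible}}\pi(q,s).\tag{1}$$
As in the source paper, both intervals are nonempty, $\underline m_1>0$, and
$$\underline m_2\ge\overline m_1^{\,2},\qquad k\ge\overline m_2/\underline m_1.\tag{2}$$
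Write
$$m=\underline m_1,\qquad w=\overline m_2,\qquad \nu=w-m^2,\qquad\sigma=\sqrt\nu .$$
The only consequence of (2) that we need is
$$m^2\le w\le km.\tag{3}$$

#### 3.1.1 The Order Quantity in Closed Form.

**Theorem 1** (Theorem 1 of the source paper). *Assume (2), and read $m/\sigma$ as $+\infty$ if $\sigma=0$. The following order $q_C^*$ is optimal for (1).*

*(1) If $m/\sigma>\sqrt{c/(r-c)}$, then*
$$q_C^*=\begin{cases}m+\dfrac\sigma2\left(\sqrt{\dfrac{r-c}c}-\sqrt{\dfrac c{r-c}}\right),&\text{if }k>m+\sigma\sqrt{\dfrac{r-c}c},\\[2mm] k,&\text{otherwise.}\end{cases}$$

*(2) If $m/\sigma\le\sqrt{c/(r-c)}$, then $q_C^*=0$ when $c/r>m/k$, and $q_C^*=k$ otherwise.*

The idea is as follows. The adversary would like a two-point distribution with mass $c/r$ on its upper point, because the firm is then indifferent among all orders between the two points. If that distribution fits inside $[0,k]$, the firm orders the midpoint. If it does not, the adversary takes the nearest one that fits. That one touches an end of $[0,k]$, and the firm orders that end.

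#### 3.1.2 The Worst Case and Uniqueness.

Suppose $\sigma>0$. For $t>0$, define
$$z_t=\begin{cases}a_t=m-\sigma/t&\text{with probability }t^2/(1+t^2),\\ b_t=m+\sigma t&\text{with probability }1/(1+t^2).\end{cases}\tag{4}$$
Put
$$q_t=\frac{a_t+b_t}2=m+\frac\sigma2\Bigl(t-\frac1t\Bigr),\qquad L=\frac\sigma m,\qquad U=\frac{k-m}\sigma .$$

**Theorem 2.** *Assume (2) and $\sigma>0$. Let $t^*$ be the point of $[L,U]$ nearest to $\tau$. Then $z_{t^*}$ is a worst case for the order $q_C^*$, and*
$$W(q_C^*)=\begin{cases}0,&\tau\le L,\\ (r-c)m-\sigma\sqrt{c(r-c)},&L\le\tau\le U,\\ rm-ck,&\tau\ge U.\end{cases}$$
*The optimal order is unique if and only if $\tau\notin\{L,U\}$.*

### 3.2 An Interval for the Censoring Probability

Now require also that an admissible $s$ satisfy
$$\mathbb P(s<k)\in[\underline m_0,\overline m_0]\subseteq[0,1],\tag{5}$$
and put $\gamma=1-\overline m_0$.

**Theorem 3** (Theorem 3 of the source paper). *Assume (2), and assume that some admissible $s$ satisfies (5). Consider (1) with the added constraint (5). If $\gamma\ge c/r$, then $k$ is optimal. If $\gamma<c/r$, put*
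$$\Theta=\frac{c\nu}{r-c}-\frac{\gamma(ck-rm)^2}{(c-\gamma r)(r-c)}.$$

*(1) Suppose $m^2\ge\Theta$. If $k\ge m+\sigma\tau$, an optimal order is*
$$\frac{m-\gamma k}{1-\gamma}+\frac{\sqrt{(1-\gamma)\nu-\gamma(k-m)^2}}{2(1-\gamma)}\left(\sqrt{\frac{r-c}{c-\gamma r}}-\sqrt{\frac{c-\gamma r}{r-c}}\right).$$
*Otherwise $k$ is optimal.*

*(2) Suppose $m^2\le\Theta$. If $c/r>m/k$, then $0$ is optimal. Otherwise $k$ is optimal.*

We have squared the source paper's threshold and multiplied it by $\nu$, so that it is defined whenever $\gamma<c/r$.

**Remark 1** (Nonemptiness). The source paper assumes $1-m/k\le\underline m_0$, which we do not need, and takes nonemptiness for granted. Nonemptiness must be assumed for the problem to be meaningful. For example, take $k=4$ and one-point intervals $\mathbb Es=2$, $\mathbb Es^2=5$, $\mathbb P(s<4)=1/2$. All of that paper's inequalities hold, but mass $1/2$ at $4$ forces $\mathbb Es^2\ge8$.

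## 4 Conclusion

Under the consistency conditions (2), the censored maximin rule is a best response to one two-point distribution, obtained by clipping $\tau$ to $[L,U]$. A lower bound on the censoring probability changes the effective price, cost and moments, after which the same argument applies. We leave open whether a comparably direct argument exists for several censoring levels.

## References

*Data-Driven Distributionally Robust Newsvendor Models with Censored Demand.* Manuscript (the source paper).

Das, B., Dhara, A., & Natarajan, K. (2019). On the heavy-tail behavior of the distributionally robust newsvendor. arXiv:1806.05379.

De Vylder, F. & Goovaerts, M. J. (1982). Analytical best upper bounds on stop-loss premiums. Insurance: Mathematics and Economics, 1(3), 163–175.

Gallego, G. & Moon, I. (1993). The distribution free newsboy problem: review and extensions. Journal of the Operational Research Society, 44(8), 825–834.

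Hssaine, C. & Sinclair, S. R. (2024). The data-driven censored newsvendor problem. arXiv:2412.01763.

Jansen, K., Haezendonck, J., & Goovaerts, M. J. (1986). Upper bounds on stop-loss premiums in case of known moments up to the fourth order. Insurance: Mathematics and Economics, 5(4), 315–334.

Kumar, R. & Mouchtaki, O. (2026). What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

Li, Z. & Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.

Scarf, H. (1958). A min-max solution of an inventory problem. Studies in the Mathematical Theory of Inventory and Production, 201–209.

Shapiro, A. & Kleywegt, A. (2002). Minimax analysis of stochastic problems. Optimization Methods and Software, 17(3), 523–542.

## Proofs of the Main Results

**Proof of Theorem 1.** Every admissible $s$ has $\mathbb Es\ge m$ and $\mathbb Es^2\le w$. If $\sigma=0$, this forces $s=m$ almost surely, and the best order is $m=q_C^*$. So let $\sigma>0$.

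*Step 1: admissible two-point distributions.* The variable $z_t$ in (4) has mean $m$ and variance $\sigma^2$. It is therefore admissible exactly when $a_t\ge0$ and $b_t\le k$, that is, when $L\le t\le U$. This interval is nonempty, because $L\le U$ is the inequality $w\le km$.

*Step 2: for $t\in[L,U]$, $z_t$ is a worst case for each of the orders $0$, $q_t$ and $k$.* For $0$ and $k$ this is clear, since $\pi(0,s)=0$ and $\pi(k,s)=r\,\mathbb Es-ck$. For $q=q_t\ge0$, the variable $|z_t-q|$ is constant. Hence every admissible $s$ satisfies
$$(\mathbb E|s-q|)^2\le\mathbb Es^2-2q\,\mathbb Es+q^2\le w-2qm+q^2=(\mathbb E|z_t-q|)^2 .$$
Since $2\min(s,q)=s+q-|s-q|$ and $\mathbb Es\ge\mathbb Ez_t$, we get $\pi(q,s)\ge\pi(q,z_t)$.

*Step 3: one of these orders is a best response.* The function $\pi(\cdot,z_t)$ increases up to $a_t$ and decreases after $b_t$. In between, its slope is $r/(1+t^2)-c$, which has the sign of $\tau-t$. Take $t$ to be the point of $[L,U]$ nearest to $\tau$.

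| Regime | $t$ | Shape of $\pi(\cdot,z_t)$ on $[0,k]$ | Maximizer $q^*$ |
|---|---|---|---|
| $\tau\le L$ | $L$ | nonincreasing, since $a_t=0$ | $0$ |
| $L\le\tau\le U$ | $\tau$ | maximal on all of $[a_t,b_t]$ | $q_\tau$ |
| $\tau\ge U$ | $U$ | nondecreasing, since $b_t=k$ | $k$ |

In each row, Steps 1, 3 and 2 give, for every $q\in[0,k]$,
$$W(q)\le\pi(q,z_t)\le\pi(q^*,z_t)=W(q^*).\tag{6}$$
So $q^*$ is optimal.

It remains to match the table with the statement. Part (1) is the case $\tau>L$, and its test $k>m+\sigma\tau$ reads $\tau<U$. These are the second and third rows. Part (2) is the case $\tau\le L$, where the first row makes $0$ optimal. Here
$$\frac cr=\frac1{1+\tau^2}\ge\frac1{1+LU}=\frac mk,$$
so the branch "otherwise" occurs only if $\tau=L=U$. The third row then makes $k$ optimal. ∎

**Proof of Theorem 2.** The worst case is given by (6). The values in the three rows are $0$, $\pi(a_\tau,z_\tau)=(r-c)a_\tau$, and $rm-ck$, as claimed.

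If $\tau<L$ or $\tau>U$, then $\pi(\cdot,z_{t^*})$ is strictly monotone on $[0,k]$, and (6) gives uniqueness. If $\tau\in\{L,U\}$, then both $q_\tau\in(0,k)$ and an endpoint are optimal.

Finally, let $L<\tau<U$ and $q\ne q_\tau$. The map $t\mapsto q_t$ is continuous and strictly increasing, so some $t\in(L,U)$ has $q_t$ strictly between $q_\tau$ and $q$. The concave function $\pi(\cdot,z_t)$ has a slope at $q_t$ with the sign of $\tau-t$, which is opposite to the sign of $q-q_t$. By Step 2,
$$W(q)\le\pi(q,z_t)<\pi(q_t,z_t)=W(q_t),$$
so $q$ is not optimal. ∎

**Proof of Theorem 3.** In this proof, admissibility includes (5). Every admissible $s$ has $\mathbb P(s=k)\ge\gamma$. If $\gamma\ge c/r$, every $\pi(\cdot,s)$ is nondecreasing on $[0,k]$, so $k$ is optimal. Assume from now on that $\gamma<c/r$.

*Removing the atom.* Write the distribution of $s$ as a mixture of the point $k$, with weight $\gamma$, and a variable $s'$ in $[0,k]$, with weight $1-\gamma$. Call $s'$ admissible when this mixture is. Put
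$$r'=(1-\gamma)r,\qquad c'=c-\gamma r,\qquad m'=\frac{m-\gamma k}{1-\gamma},\qquad w'=\frac{w-\gamma k^2}{1-\gamma},\qquad \nu'=w'-m'^2 .$$
Then $c'>0$, $r'-c'=r-c$, and
$$\pi(q,s)=\pi'(q,s'):=r'\,\mathbb E\min(s',q)-c'q .$$
The moments of $s'$ are confined to a rectangle in which $m'$ is the smallest mean and $w'$ is the largest second moment. Every $s'$ with moments in this rectangle and no atom at $k$ is admissible.

Fix an admissible $s_0'$, with moments $(x,y)$. By (3) we have $km'\ge w'\ge y\ge0$. Hence $0\le m'\le x$, and $m'^2\le x^2\le y\le w'$. So (3) holds for the primed data. Direct expansion gives
$$\begin{aligned}
(1-\gamma)^2\nu'&=(1-\gamma)\nu-\gamma(k-m)^2,\\
(r-c)(m^2-\Theta)&=\frac{c(1-\gamma)}{c'}\bigl[(r-c)m'^2-c'\nu'\bigr],\\
c(k-m)^2-(r-c)\nu&=(1-\gamma)\bigl[c'(k-m')^2-(r-c)\nu'\bigr],\\
ck-rm&=c'k-r'm'.
\end{aligned}\tag{7}$$

If $\nu'=0$, every admissible $s'$ equals $m'$, so $m'$ is optimal. By (7), part (1) applies and prescribes $m'$. Part (2) applies only if $m'=0$; then $m/k=\gamma<c/r$, and it also prescribes $0=m'$.

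Now let $\nu'>0$, so that $m'>0$. Define $\tau',L',U',z'_t,q'_t$ from the primed data. By (7):

- the order displayed in part (1) is $q'_{\tau'}$;
- $m^2-\Theta$ has the sign of $\tau'-L'$;
- $k\ge m+\sigma\tau$ is equivalent to $\tau'\le U'$;
- $c/r>m/k$ is equivalent to $c'/r'>m'/k$.

The claim therefore follows from the primed table in Step 3, matched to the statement as in the proof of Theorem 1.

*Validity of the primed table.* The inequality of Step 2 and the slopes of Step 3 are unchanged. They give $\pi'(q,z'_t)\le\pi'(q^*,z'_t)\le W(q^*)$. It remains to check that $W(q)\le\pi'(q,z'_t)$. For $t<U'$ this holds because $z'_t$ has no atom at $k$ and is admissible.

For $t=U'$, the atom at $k$ may be too heavy for (5). It suffices to approximate $z'_{U'}$ by admissible distributions whose atoms and weights converge to its own. If $L'<U'$, let $t\uparrow U'$. If $L'=U'$, then $w'=km'$, and $z'_{U'}$ is the distribution on $\{0,k\}$ with mean $m'$. There are two cases.

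- If $(x,y)=(m',w')$, then $\mathbb E[s_0'(k-s_0')]=0$. So $s_0'$ has the distribution of $z'_{U'}$, which is therefore admissible.
- Otherwise $y<kx$, since $x\ge m'$ and $y\le w'$ with one inequality strict. For $0<\varepsilon<1$, the point $(x_\varepsilon,y_\varepsilon)=(1-\varepsilon)(m',w')+\varepsilon(x,y)$ lies in the rectangle, and by convexity $x_\varepsilon^2\le y_\varepsilon<kx_\varepsilon$. The distribution on $\{0,y_\varepsilon/x_\varepsilon\}$ with mean $x_\varepsilon$ has second moment $y_\varepsilon$ and no atom at $k$. It is admissible and tends to $z'_{U'}$ as $\varepsilon\downarrow0$. ∎
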